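\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dotp}[1]{\langle #1\rangle}

\title{Unknown weights remove spurious local maxima for any number\\ of separated Gaussians in isotropic position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The population log-likelihood of a Gaussian mixture with known mixing weights can have spurious local maxima. Treating the weights as unknown has been shown to remove them for two symmetric components and for mixtures on the real line. We prove that it also removes them for any number $k$ of components whose means span $k-1$ dimensions, provided that the means are in isotropic position and sufficiently separated. No extra components are needed. The basic example is $k$ equidistant clusters of equal weight. There the model with known weights has super-exponentially many spurious local maxima, and the model with unknown weights has none. It follows that, from almost every initialization, population Expectation Maximization (EM) cannot converge to anything other than the true mixture. Every mixture with affinely independent means can be put in isotropic position by adding Gaussian noise to the data and changing coordinates.
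\end{abstract}

\section{Introduction}

Let $\phi_\theta$ be the density of $\cN(\theta,I)$ on $\bbR^d$. We observe data from a mixture $q$ of $k$ Gaussians and fit a mixture $p$ of $K$ Gaussians:
\begin{equation}\label{eq:model}
q=\sum_{i=1}^k\pi_i\phi_{\mu_i},\qquad p=\sum_{j=1}^K w_j\phi_{\theta_j}.
\end{equation}
The usual fitting method is EM \cite{DLR}, a local search on the log-likelihood. Srebro \cite{Srebro} asked whether, with infinitely many samples, $K=k$ and uniform weights, every local maximum is global. Jin et al.\ \cite{Jin} showed that this fails as soon as $k\ge3$. In their example, one fitted component covers two true clusters while two fitted components share a third.

Xu, Hsu and Maleki \cite{XHM18} proposed an inexpensive remedy. They compared \emph{Model 1}, in which the weights are fixed at their true values, with \emph{Model 2}, in which the weights are estimated although they are known. For two symmetric components they proved that Model 2 has no spurious local maxima. Their simulations suggested a similar benefit for more components, both on a line and in the plane. For $d=1$ this was recently proved by Balanov and Bendory \cite{BB}, by counting the real zeros of a function of one variable. That method does not extend to means that span several dimensions. There the available guarantees take a different route, fitting order $k\log k$ components so that every cluster receives one at initialization \cite{Zhou}.

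In this work we show that the redundant weights alone can remove all spurious local maxima when the means span $k-1$ dimensions. We assume that the means are sufficiently separated and in \emph{isotropic position}, which means that their covariance is a multiple of the identity on their affine span.
\begin{enumerate}
\item For every $k$ and every $K\ge k$, including $K=k$, we prove that each stationary point of Model 2 is either a global maximizer or a strict saddle. For $K<k$ we determine all local maximizers exactly. In contrast, Model 1 with uniform weights has super-exponentially many spurious local maxima.
\item We prove that, from almost every initialization, population EM for Model 2 does not converge to a wrong mixture.
\item We reduce every mixture with affinely independent means to the isotropic case, using only the covariance of the data. On bounded parameter sets, we also transfer the result to large finite samples and to random means in high dimension.
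\end{enumerate}

\paragraph{Related work.}
Global convergence of EM is known for two balanced components \cite{XHM16,DTZ}, for two symmetric components with estimated weights \cite{XHM18}, and for all univariate mixtures with estimated weights \cite{BB}. These results need no separation, but in all of them the true means lie on a line. To our knowledge, absence of spurious local maxima with $K=k$ has not been proved for any separated mixture with non-collinear means.

For general means, Chen et al.\ \cite{Chen} show that local optima with fixed uniform weights are built from ``one-fits-many'' and ``many-fit-one'' groups. The first step of our proof (Lemma~\ref{lem:coarse}) is a version of this structure for unknown weights, and we borrow their use of Stein's identity. The main work is to show that the two kinds of group cannot coexist.

Another line of work adds components. W.~Xu, Fazel and Du \cite{XFD} treat a single true Gaussian. Zhou et al.\ \cite{Zhou} treat separated mixtures, with order $k\log k$ components initialized from the data, and obtain polynomial running times. Zhang et al.\ \cite{Zhang} show that gradient EM with such an initialization can take exponential time on equidistant means when the separation is polynomially smaller than $\sqrt d$. These papers on separated mixtures follow particular trajectories and do not exclude local maxima elsewhere. Isotropic position and whitening are standard in spectral methods for mixtures \cite{BV,HK}.

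\section{Theoretical results}

\subsection{Population log-likelihood and Population EM}

Write $q_i=\pi_i\phi_{\mu_i}$, $p_j=w_j\phi_{\theta_j}$ and $\psi_j=p_j/p$. All integrals are over $\bbR^d$, and $|\cdot|$ is the Euclidean norm. The population log-likelihood is
\[
L(w,\theta)=\int q\log p=\int q\log q-\KL(q\|p),
\]
so for $K\ge k$ its global maximizers are the parameters with $p=q$. Population EM for Model 2 iterates
\begin{equation}\label{eq:EM}
w_j\ \leftarrow\ \int\psi_j\,q,\qquad \theta_j\ \leftarrow\ \frac{\int x\,\psi_j\,q}{\int\psi_j\,q}.
\end{equation}
In Model 1 we have $K=k$ and $w=\pi$, and only the means are updated.

Unless stated otherwise, $w$ ranges over the open simplex. A stationary point of $L$ is \emph{second-order stationary} if the Hessian there is negative semidefinite, and is a \emph{strict saddle} otherwise.

We assume $k\ge2$ and translate so that $\sum_i\pi_i\mu_i=0$. We call $q$ \emph{$R$-isotropic} if
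\begin{equation}\label{eq:iso}
\sum_{i=1}^k\pi_i\,\mu_i\mu_i^{\top}=R^2\,\Pi
\end{equation}
for an orthogonal projection $\Pi$ of rank $k-1$. Every mixture of two distinct components is $R$-isotropic for some $R$. For uniform weights, \eqref{eq:iso} says that all pairwise distances equal $R\sqrt{2k}$. For general weights it holds, after centering, for orthogonal means of lengths $R/\sqrt{\pi_i}$.

Given a partition $\cP$ of $\{1,\dots,k\}$, we define for each block $g\in\cP$
\[
W_g=\sum_{i\in g}\pi_i,\qquad M_g=\frac1{W_g}\sum_{i\in g}\pi_i\mu_i,\qquad \bar p_g=W_g\phi_{M_g}.
\]
We call $\bar p=\sum_g\bar p_g$ the \emph{merged mixture} of $\cP$.

\subsection{Main theoretical results}

We begin with the failure of Model 1.

\begin{theorem}\label{thm:model1}
Fix $k\ge3$ and $d\ge k-1$. Let $q$ be $R$-isotropic with uniform weights, with $R$ sufficiently large. For every partition that has both a singleton block and a larger block, Model 1 has a local maximizer with $\KL(q\|p)\ge R^2/3$, and different partitions give different mixtures. Moreover, from a nonempty open set of initializations, all iterates of Population EM for Model 1 satisfy $\KL(q\|p)\ge R^2/3$.
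\end{theorem}

The proof, in Appendix~\ref{app:model1}, follows the idea of \cite{Jin}. The number of such partitions is at least the $(k-1)$st Bell number minus one. Our main theorem says that all of these traps disappear in Model 2, and that no new ones appear.

\begin{theorem}\label{thm:main}
For every $k$, $K$ and $\pi_0>0$ there is $R_0=R_0(k,K,\pi_0)$ such that the following hold for Model 2, in every dimension $d\ge k-1$, whenever $q$ is $R$-isotropic with $R\ge R_0$ and $\min_i\pi_i\ge\pi_0$.
\begin{enumerate}[label=(\alph*)]
\item If $K\ge k$, every stationary point with $p\ne q$ is a strict saddle. Every local maximizer is global, even if zero weights are allowed.
\item If $K<k$, the second-order stationary points are exactly the merged mixtures of the partitions with $K$ blocks. Each of them is a strict local maximizer.
\end{enumerate}
\end{theorem}

We take $R_0$ to be non-decreasing in $K$. The theorem places no bound on the fitted means and no lower bound on the fitted weights.

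The mechanism is as follows. Suppose that one fitted component covers several clusters, so that another component is spare. Isotropy makes the directions that separate the merged clusters orthogonal to all the centers $M_g$. In those directions the data have excess variance, and two fitted components that share a single cluster are pushed slightly apart. With fixed weights the motion stops there. With free weights the pair can gain more by becoming lopsided: one member loses weight and moves outward, while the mean and variance of the pair stay the same. The proof shows that such a component cannot come to rest at any distance, whatever the other spare components do.

The next result concerns the EM iterates. It is proved in Appendix~\ref{app:EM}.

\begin{theorem}\label{thm:EM}
In the setting of Theorem~\ref{thm:main}(a), the following holds for Lebesgue-almost every initialization. If the iterates of Population EM for Model 2 converge, possibly to a point with some zero weights, then the limit satisfies $p=q$. If $K\le d+1$, and in particular if $K=k$, this holds for every choice of positive initial weights and almost every choice of initial means.
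\end{theorem}

Isotropy can be arranged without knowing the cluster labels.

\begin{corollary}\label{cor:noise}
Let $X\sim q$, where $q$ has affinely independent means and $\min_i\pi_i\ge\pi_0$. Put $A=\mathrm{Cov}(X)-I$. Let $\lambda$ be the smallest nonzero eigenvalue of $A$, let $\Pi$ be the projection onto its range, and put $\Sigma=A/\lambda+I-\Pi$. Let $Z\sim\cN(0,\Sigma-I)$ be independent of $X$. If $\lambda\ge R_0^2$, then Theorems~\ref{thm:main} and~\ref{thm:EM} apply to the law of $\Sigma^{-1/2}(X+Z)$.
\end{corollary}

\begin{proof}
We have $\Sigma\succeq I$, and the new law is $\sum_i\pi_i\phi_{\Sigma^{-1/2}\mu_i}$. The covariance of its means is $\Sigma^{-1/2}A\Sigma^{-1/2}=\lambda\Pi$.
\end{proof}

Finally, on bounded sets the conclusion survives small changes of the data distribution. The transfer argument is in the spirit of \cite{MBM}.

\begin{theorem}\label{thm:stable}
In the setting of Theorem~\ref{thm:main}(a), fix $\Lambda<\infty$. Let $Q_n$ be probability measures that converge weakly to $q$ and satisfy $\sup_n\int e^{t|x|}\,dQ_n<\infty$ for every $t$. If $p^{(n)}$ is a second-order stationary point of $\int\log p\,dQ_n$ with $\max_j|\theta_j|\le\Lambda$, then $\KL(q\|p^{(n)})\to0$. If $K=k$, then for large $n$ there is at most one such point, up to relabeling.
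\end{theorem}

The empirical measures of an i.i.d.\ sample from $q$ satisfy these hypotheses almost surely, so Theorem~\ref{thm:stable} applies to the sample log-likelihood. It also applies to random means. Both the theorem and the next corollary are proved in Appendix~\ref{app:stable}.

\begin{corollary}\label{cor:random}
Fix $K=k$, $R\ge R_0(k,k,1/k)$ and $\Lambda<\infty$. Let the true weights be uniform and the true means be i.i.d.\ $\cN(0,kR^2I/d)$. With probability tending to one as $d\to\infty$, every local maximizer of Model 2 whose means lie within distance $\Lambda$ of the mean of $q$ is global.
\end{corollary}

\begin{remark}
These results are qualitative. The threshold $R_0$ comes from a compactness argument and is not explicit. Theorem~\ref{thm:EM} identifies the limit of EM but does not prove that the parameters converge. Also, the positive curvature at a saddle can be exponentially small in $R^2$, so we claim neither a polynomial running time nor a polynomial sample size. For $d=1$, exponentially weak saddles and their consequences are analyzed in \cite{BB}. We do not know whether separation is necessary in Theorem~\ref{thm:main}(a).
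\end{remark}

\subsection{Roadmap of the proof for Theorem~\ref{thm:main}}\label{sec:roadmap}

We use Lindsay's gradient function \cite{Lindsay},
\[
D(\theta)=\int\phi_\theta\Big(\frac qp-1\Big).
\]
It is the rate at which $L$ increases when weight is moved to a new component at $\theta$.

\begin{lemma}[Proved in Appendix~\ref{app:aux}]\label{lem:opt}
A point is stationary if and only if
\begin{equation}\label{eq:first}
\int\psi_j\,\ell\,(q-p)=0\quad\text{for all $j$ and all affine functions $\ell$,}
\end{equation}
that is, $D(\theta_j)=0$ and $\nabla D(\theta_j)=0$ for all $j$. At a second-order stationary point, all affine $\ell_1,\dots,\ell_K$ satisfy
\begin{equation}\label{eq:second}
\sum_jw_j\nabla^2D(\theta_j)[\nabla\ell_j,\nabla\ell_j]=\sum_j\int\psi_j\ell_j^2\,(q-p)\le\int\Big(\sum_j\psi_j\ell_j\Big)^2q .
\end{equation}
In particular, for every $j$ and every affine $\ell$,
\begin{equation}\label{eq:single}
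\int\psi_j(1-\psi_j)\,\ell^2q\le\int\ell^2p_j .
\end{equation}
\end{lemma}

Isotropy enters through the next lemma. Fix a partition $\cP$. For $i\in g$, put $a_i=\mu_i-M_g$ and $\alpha_i=\pi_i/W_g$, so that $\sum_{i\in g}\alpha_ia_i=0$. Let $\cU$ be the union of the blocks of size at least two, and let $\bar\psi_g=\bar p_g/\bar p$. We call a quantity \emph{negligible} if it is $O(e^{-cR^2})$ for some $c>0$.

\begin{lemma}[Proved in Appendix~\ref{app:aux}]\label{lem:merged}
Let $q$ be $R$-isotropic with $\min_i\pi_i\ge\pi_0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\dotp{a_i,M_g}=0$ for all $i$ and $g$. Also $|\mu_i|=O(R)$, $|a_i|\asymp R$ for $i\in\cU$, and $|M_g-M_h|\asymp R$ for $g\ne h$.
\item The affine functions $t_g(x)=W_g(1+\dotp{x,M_g}/R^2)$ satisfy $\sum_gt_g=1$, $t_g(\mu_i)=\mathbf 1\{i\in g\}$, and
\[
\log\frac{\phi_{M_g}}{\phi_0}(x)=\frac{R^2}{W_g}\Big(t_g(x)-\frac12\Big)-\frac{R^2}2 .
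\]
\item For $i\in g$, the integral $\int(1-\bar\psi_g)q_i$ is negligible.
\item The gradient function of $\bar p$ is
\begin{equation}\label{eq:Dbar}
\bar D=\sum_gP_gH_g,\qquad P_g(\theta)=\int\bar\psi_g\phi_\theta,\qquad H_g(\theta)=\sum_{i\in g}\alpha_ie^{\dotp{\theta,a_i}}-1\ge0 .
\end{equation}
Each $\bar\psi_g$ and each $P_g$ is constant in the directions $a_i$. The mixture $\bar p$ is stationary, and $\nabla^2\bar D(\theta)[a_i,a_i]>0$ for all $\theta$ and all $i\in\cU$.
\end{enumerate}
\end{lemma}

We now consider a sequence of $R$-isotropic mixtures with $R\to\infty$, with $k$, $K$ and $\pi_0$ fixed, and a second-order stationary point for each. By Lemma~\ref{lem:stein} below we may assume $d=k-1$. Asymptotic notation and the constants $c,C>0$ refer to this sequence. We pass to subsequences freely, so that each quantity under discussion has a limit in $[-\infty,\infty]$. The first step shows that $p$ is exponentially close to a merged mixture.

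\begin{lemma}[Proved in Appendix~\ref{app:coarse}]\label{lem:coarse}
There are a partition $\cP$ and a division of the fitted components into sets $N_g$, $g\in\cP$, and a set $F$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $j\in N_g$, then $|\theta_j-M_g|=O(1)$. If $j\in F$, then $\min_g|\theta_j-M_g|\to\infty$ and $w_j$ is negligible.
\item Both $\sum_{j\in N_g}w_j-W_g$ and $\sum_{j\in N_g}w_j|\theta_j-M_g|^2$ are negligible.
\item If $|g|\ge2$, then $|N_g|=1$.
\end{enumerate}
\end{lemma}

We call the components in $N=\bigcup_gN_g$ \emph{near} and those in $F$ \emph{far}. The lemma alone does not decide the question, because the forces acting on a spare component are also exponentially small. We therefore work at the scale of the residual $p-\bar p$. Put $\|f\|^2=\int f^2/p$ and $\beta=\beta_1+\beta_2+\beta_F$, where
\begin{gather*}
\beta_1=\sum_g\Big(\Big|\sum_{j\in N_g}w_j-W_g\Big|+\Big|\sum_{j\in N_g}w_j(\theta_j-M_g)\Big|\Big),\\
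\beta_2=\sum_g\sum_{j\in N_g}w_j|\theta_j-M_g|^2,\qquad \beta_F=\sum_{j\in F}\|p_j\| .
\end{gather*}
Since $\|p_j\|^2\le w_j$, the quantity $\beta$ is negligible. The core of the proof is that no part of $\beta$ can be comparable to $\beta$.

\begin{lemma}[Proved in Appendix~\ref{app:far}]\label{lem:far}
If $\beta>0$ along the sequence, then $\beta_F=o(\beta)$.
\end{lemma}

\begin{lemma}[Proved in Appendix~\ref{app:mean}]\label{lem:mean}
If $\beta>0$ along the sequence, then $\beta_1=o(\beta)$.
\end{lemma}

\begin{lemma}[Proved in Appendix~\ref{app:near}]\label{lem:near}
If $\beta>0$ along the sequence, then $\beta_2=o(\beta)$.
\end{lemma}

These three conclusions are incompatible. Hence $\beta=0$ along a subsequence, which means that $p=\bar p$ exactly. Appendix~\ref{app:finish} deduces Theorem~\ref{thm:main} from this.

\appendix

\section{Proof of Theorem~\ref{thm:model1}}\label{app:model1}

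Assign each of the $k$ fitted components $j$ to a block $g(j)$, so that each block of size at least two receives exactly one component and each singleton receives at least one. Let $n_g$ be the number assigned to $g$. Write $\theta_j=M_{g(j)}+u_j$, with $u$ in the compact set $\Omega=\{\max_j|u_j|\le1\}$.

Let $X\sim\phi_{\mu_i}$ with $i\in g(j)$, and let $g(l)\ne g(j)$. By Lemma~\ref{lem:merged}(i), $\log(p_l/p_j)(X)$ is Gaussian with mean at most $-cR^2$ and standard deviation $O(R)$. So the components of other blocks contribute $o(1)$ to $\bbE\log p(X)$. Summing over $i$ gives, uniformly on $\Omega$,
\[
L=c_R-\Phi(u)+o(1),\qquad \Phi(u)=\sum_gW_g\,\KL\Big(\phi_0\,\Big\|\,\frac1{n_g}\sum_{g(j)=g}\phi_{u_j}\Big),
\]
where $c_R=-\frac12\sum_i\pi_i|a_i|^2+O(1)$ does not depend on $u$. The function $\Phi$ is continuous, does not depend on $R$, and vanishes only at $u=0$. For large $R$, the maximum of $L$ over $\Omega$ is therefore attained in the interior.

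We have $\sum_i\pi_i|a_i|^2=R^2(k-|\cP|)\ge R^2$ by \eqref{eq:gram} below, and $\int q\log q=O(1)$. Hence $\KL(q\|p)\ge R^2/3$ on all of $\Omega$. Different partitions have sets of centers that differ by order $R$, so they give different mixtures.

By the same estimate on $p_l/p_j$, the EM map in the coordinates $u$ converges uniformly on $\Omega$ to a continuous map that fixes $0$. So for large $R$ it sends a fixed neighborhood $\Omega'$ of $0$ into $\Omega$. For small $\varepsilon>0$ and large $R$, the set $\{u\in\Omega:L>c_R-\varepsilon\}$ is a neighborhood of $0$ contained in $\Omega'$. EM never decreases $L$, so it never leaves this set. \qed

\section{Proof of Theorem~\ref{thm:main}}

We use two auxiliary lemmas, both proved in Appendix~\ref{app:aux}. The second is the analogue of \cite[Theorem~1 and Corollary~2]{Chen} and does not need isotropy.

\begin{lemma}\label{lem:lc}
Let $1/\psi$ be a finite sum of exponentials of affine functions. Let $X$ have density proportional to $\psi\phi_\mu$, with mean $x(\mu)$. Then
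\[
\bbE|X-x(\mu)|^2\le d,\qquad \bbE|X-x(\mu)|^4\le d^2+4d,\qquad x(\mu)=\mu+\bbE\nabla\log\psi(X),
\]
and the map $\mu\mapsto x(\mu)$ is $1$-Lipschitz.
\end{lemma}

\begin{lemma}\label{lem:stein}
Let $m=\sum_l\psi_l\theta_l$. At a stationary point, $\sum_i\int\psi_j(m-\mu_i)q_i=0$ for every $j$, and every $\theta_j$ lies in the affine span of the true means.
\end{lemma}

Once all means lie in this span, $p$ and $q$ share a standard Gaussian factor on its orthogonal complement. A second-order stationary point therefore remains one when we restrict to the span, which justifies taking $d=k-1$.

Let $Q_{ij}=\int\psi_jq_i$, let $\nu_{ij}$ be the probability measure with density $\psi_jq_i/Q_{ij}$, and let $x_{ij}$ be its mean. Define $\bar Q_{gj}$, $\bar\nu_{gj}$ and $\bar x_{gj}$ in the same way from $\psi_j\bar p_g$. By Lemma~\ref{lem:lc} and Chebyshev's inequality, each of these measures puts all but an arbitrarily small part of its mass within distance $O(1)$ of its mean. We refer to this as \emph{concentration}. By \eqref{eq:first} and the Lipschitz property,
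\begin{equation}\label{eq:bary}
w_j=\sum_iQ_{ij},\qquad\theta_j=\sum_i\frac{Q_{ij}}{w_j}x_{ij},\qquad |x_{ij}-\theta_j|+|\bar x_{gj}-\theta_j|=O(R).
\end{equation}
We write $\bbB(x,r)$ for a Euclidean ball.

\subsection{Proof of Lemma~\ref{lem:coarse}}\label{app:coarse}

Call $j$ \emph{heavy} if $w_j=e^{-o(R^2)}$ and \emph{light} if $w_j$ is negligible. Along a subsequence every component is one or the other. By \eqref{eq:first}, Jensen's inequality and Cauchy--Schwarz, $w_j|\theta_j|^n\le\int\psi_j|x|^nq=O(R^n\sqrt{w_j})$. So $w_j|\theta_j|$ is negligible for light $j$, and $\int|m|^2q\le\sum_jw_j|\theta_j|^2=O(R^2)$.

Call $i$ a \emph{source} of a heavy $j$ if $Q_{ij}\asymp w_j$. By concentration, $q_i$ gives mass at least $Q_{ij}/2=e^{-o(R^2)}$ to $\bbB(x_{ij},C)$. Hence $x_{ij}=\mu_i+o(R)$ for a source, and \eqref{eq:bary} gives
\begin{equation}\label{eq:heavy}
\theta_j=\sum_{i\text{ a source of }j}\frac{Q_{ij}}{w_j}\mu_i+o(R).
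\end{equation}

\emph{A heavy component with several sources takes almost all of each.} Let $j$ have at least two sources, and let $i$ be one of them. Apply Lemma~\ref{lem:merged}(ii) to the partition into singletons. The function $t_{\{i\}}$ is $O(1/R)$-Lipschitz, so \eqref{eq:heavy} gives $|\theta_j-\mu_i|\asymp R$. Summing \eqref{eq:single} over the coordinates of $x-\theta_j$ gives
\begin{equation}\label{eq:trace}
\int\psi_j(1-\psi_j)|x-\theta_j|^2q\le d\,w_j ,
\end{equation}
which holds for every component. Under $\nu_{ij}$ we have $|X-\theta_j|\ge cR$ except with probability $O(R^{-2})$. Hence $\bbE_{\nu_{ij}}(1-\psi_j)=O(R^{-2})$. Since $\nabla\psi_j=\psi_j\sum_l\psi_l(\theta_j-\theta_l)$ and heavy means are $O(R)$,
\[
\int|\nabla\psi_j|\,q_i\le O(Q_{ij}/R)+\sum_{l\text{ light}}w_l|\theta_j-\theta_l|=o(Q_{ij}).
\]
Put $\tau=Q_{ij}/\pi_i$. The Gaussian $L^1$ Poincar\'e inequality $\bbE|f-\bbE f|\le2\,\bbE|\nabla f|$ \cite{Pisier} yields
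\[
o(\tau)=\int|\psi_j-\tau|\,\phi_{\mu_i}\ge\int\psi_j(\psi_j-\tau)\,\phi_{\mu_i}=\tau\,(1-o(1)-\tau).
\]
So $\tau\to1$.

\emph{The partition.} It follows that the source sets of such components are disjoint. We take them as the blocks of size at least two, and make every other index a singleton. By \eqref{eq:heavy}, the component with source set $g$ is at $M_g+o(R)$.

Suppose that a heavy $l$ has the single source $i$, so $\theta_l=\mu_i+o(R)$. Then $i$ is not in a larger block. Indeed, the component $j$ of that block would have $\psi_j\le p_j/p_l$ negligible on $\bbB(\mu_i,cR)$, contradicting $\tau\to1$. Conversely, every $i$ is a source of some heavy component, namely any one with $Q_{ij}\ge\pi_i/K$. Thus the heavy components fall into nonempty sets $\cH_g$ located at $M_g+o(R)$, and $|\cH_g|=1$ when $|g|\ge2$.

For $i\in g$ and $h\ne g$ we have $|\mu_i-M_h|^2=|\mu_i-M_g|^2+|M_g-M_h|^2$. So $\psi_l$ is negligible on $\bbB(\mu_i,cR)$ for $l\in\cH_h$. Consequently $Q_{il}$ is negligible whenever $i\in g$ and $l\notin\cH_g$. By \eqref{eq:first} and Cauchy--Schwarz, $\sum_{\cH_g}w_l-W_g$ and $\sum_{\cH_g}w_l(\theta_l-M_g)$ are negligible. When $|g|\ge2$, this shows that the one heavy mean is at negligible distance from $M_g$.

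\emph{Singleton blocks.} For $g=\{i\}$ we use the contraction direction familiar from the case of one true Gaussian \cite{Chen,XFD}. Put $n(x)=\sum_{l\in\cH_g}\psi_l(x)(\theta_l-\mu_i)$. Lemma~\ref{lem:stein} gives $\sum_{i'}\int\dotp{n,m-\mu_{i'}}q_{i'}=0$. For $i'\ne i$, the integral $\int|n|^2q_{i'}$ is negligible, and hence so is the corresponding term. For $i'=i$, the difference $m-\mu_i-n=\sum_{l\notin\cH_g}\psi_l(\theta_l-\mu_i)$ is negligible in $L^1(q_i)$. So $\int|n|^2q$ is negligible. By \eqref{eq:first} and Cauchy--Schwarz, so is
\[
\sum_{l\in\cH_g}w_l|\theta_l-\mu_i|^2=\int\dotp{n,x-\mu_i}\,q .
\]
Thus every heavy mean is at negligible distance from its center. Let $N_g$ consist of all components at bounded distance from $M_g$, and let $F$ be the rest. Then (i) and (ii) hold.

For (iii), let $|g|\ge2$ and $\cH_g=\{j\}$, and suppose that $l\in N_g$ is light. Choose $i\in g$ with $\dotp{\theta_l,a_i}\ge0$. On $\bbB(\mu_i,1)$ we have $\log(\phi_{\theta_l}/\phi_{\theta_j})=\dotp{\theta_l,a_i}+O(1)\ge-C$. Since $\tau\to1$, we have $\psi_j\ge1/2$ on a part of this ball with $q_i$-mass at least $c$. There $\psi_l(1-\psi_l)\ge\psi_j^2p_l/p_j\gtrsim w_l$ and $|x-\theta_l|\asymp R$. This contradicts \eqref{eq:trace} for $l$. \qed

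\subsection{Bounds on the residual}

In Appendices B.2--B.5 we assume $\beta>0$. For a set $A$ of components, write $p_A=\sum_{j\in A}p_j$. Put $\Psi=p_F/p$ and $\Delta(x)=\min_g|x-M_g|$. Fix a constant $B$ with $|\theta_j-M_g|\le B-1$ for all $g$ and all $j\in N_g$.

For every fixed $b\ge0$ we have
\begin{equation}\label{eq:env}
e^{b|x-M_g|}\,\bar p_g\lesssim e^{b\Delta}\,\bar p,
\end{equation}
because $t\mapsto bt-t^2/2$ decreases for $t\ge b$. A second-order Taylor expansion of $\phi_{\theta_j}/\phi_{M_g}$ in $\theta_j$, followed by \eqref{eq:env}, gives
\begin{equation}\label{eq:taylor}
|p_{N_g}-\bar p_g|\lesssim\beta e^{B|x-M_g|}\,\bar p_g,\qquad|p_N-\bar p|\lesssim\beta e^{B\Delta}\,\bar p .
\end{equation}
The largest component of $N_g$ has weight of order one and is at negligible distance from $M_g$. Hence
\begin{equation}\label{eq:lower}
p\ge p_N\gtrsim e^{-\Delta}\,\bar p,\qquad \big|\log(p_{N_g}/\phi_{M_g})\big|\lesssim1+|x-M_g| .
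\end{equation}
In particular $\|e^{b\Delta}\bar p\|=O(1)$. So the envelope $U=p_F+\beta e^{2B\Delta}\bar p$ satisfies
\begin{equation}\label{eq:U}
|p-\bar p|\lesssim U,\qquad\|U\|=O(\beta).
\end{equation}
Finally, for $j\in F$ and fixed $b\ge0$,
\begin{equation}\label{eq:weak}
\int\psi_j\,e^{b\Delta}\,\bar p=o(\|p_j\|).
\end{equation}
To see this, fix $r$. By \eqref{eq:lower}, the part of the integral over $\{\Delta\le r\}$ is at most $C_r\int_{\Delta\le r}p_j=o(w_j)$, and $w_j\le\|p_j\|$ by Cauchy--Schwarz. The remaining part is at most $C\|p_j\|\big(\int_{\Delta>r}e^{(2b+1)\Delta}\bar p\big)^{1/2}$. The last factor tends to zero as $r\to\infty$, uniformly along the sequence.

\subsection{Proof of Lemma~\ref{lem:far}}\label{app:far}

Write $q-\bar p=q_+-q_-$, where $q_+=\sum_{i\in\cU}q_i$ and $q_-=\sum_{|g|\ge2}\bar p_g$. Let $j\in F$. From \eqref{eq:first} with $\ell=1$, together with \eqref{eq:taylor} and \eqref{eq:weak},
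\begin{equation}\label{eq:mass}
\int\psi_jq_+=\int\psi_jq_-+\int\psi_jp_F+o(\beta^2),\qquad\|p_j\|^2\le\int\psi_jp_F\le\beta^2 .
\end{equation}
Next insert $q=q_++(\bar p-q_-)$ in \eqref{eq:single}, and use $\psi_j\bar p\le p_j+|p-\bar p|\lesssim U$. For every affine $\ell$ we get
\begin{equation}\label{eq:far2}
\int\psi_j(1-\psi_j)\ell^2q_+\le\int\psi_j\ell^2\big(q_-+p-\bar p+\psi_j\bar p\big)\le\int\psi_j\ell^2\,(q_-+CU).
\end{equation}

To separate $j$ from the other far components, define
\[
\tilde\psi_j=\frac{p_j}{p_j+p_N},\qquad\text{so that}\qquad\psi_j\le\tilde\psi_j\le\Psi .
\]
The measure $\tilde\psi_jp_j$ has mass $S_j\in[\|p_j\|^2,\beta^2]$. Let $y_j$ be its barycenter. Lemma~\ref{lem:lc} applies to $\tilde\psi_j$, and
\begin{equation}\label{eq:gradtilde}
\nabla\log\tilde\psi_j=\sum_g\frac{p_{N_g}}{p_j+p_N}(\theta_j-M_g)+O(1).
\end{equation}
By Cauchy--Schwarz, \eqref{eq:U} and the fourth moment bound in Lemma~\ref{lem:lc},
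\begin{equation}\label{eq:local}
\int\psi_jU\,(1+|x-y_j|^2)\le\|U\|\Big(\int\tilde\psi_jp_j\,(1+|x-y_j|^2)^2\Big)^{1/2}=O(\beta^2).
\end{equation}
Thus the whole residual acts on component $j$ near the single point $y_j$. We now show that the same is true of $q_-$.

\begin{lemma}\label{lem:deficit}
We have $\int\Psi(q_++q_-)=O(\beta^2)$. Moreover, for $j\in F$ and $|g|\ge2$, either $\bar Q_{gj}=o(\beta^2)$ or $|\bar x_{gj}-y_j|=O(1)$.
\end{lemma}

\begin{proof}
Put $\Gamma=\beta^2+\int\Psi q_-$. By \eqref{eq:mass}, $\int\Psi q_+=O(\Gamma)$. It suffices to prove that, for $j\in F$ and $|g|\ge2$,
\[
\bar Q_{gj}\asymp\Gamma\quad\Longrightarrow\quad\Gamma=O(\beta^2)\ \text{ and }\ |\bar x_{gj}-y_j|=O(1),
\]
because some pair satisfies the hypothesis if $\Gamma/\beta^2\to\infty$. Fix such a pair and write $\nu=\bar\nu_{gj}$.

Suppose first that $\nu(U\ge c\bar p)\ge c$ for some $c>0$. By concentration, the left side of \eqref{eq:local} is at least a constant times $\Gamma\big(1+(|\bar x_{gj}-y_j|-C)_+^2\big)$, and both conclusions follow.

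Otherwise there are sets $E$ with $\nu(E)\to1$ on which $U=o(\bar p)$ uniformly. We derive a contradiction by translating $E$ by the vectors $a_i$, $i\in g$. On $E$ we have $p\sim\bar p$, $\psi_j=o(1)$ and $\beta e^{2B\Delta}\le1$. Hence $\beta e^{B\Delta(x+a_i)}\le\sqrt\beta\,e^{B|a_i|}\to0$, and \eqref{eq:taylor} gives $p_N\sim\bar p$ at $x+a_i$. Translation by $a_i$ leaves $\bar p/\phi_0$ unchanged and multiplies $p_j/\phi_0$ by $e^{\dotp{\theta_j,a_i}}$. Since $\psi_j=(1-\Psi)p_j/p_N$, we obtain, uniformly on $E$,
\[
\psi_j(x+a_i)\sim\big(1-\Psi(x+a_i)\big)\,e^{\dotp{\theta_j,a_i}}\,\psi_j(x).
\]
Because $\psi_j=o(1)$ on $E$ and $\phi_{M_g}(x)=\phi_{\mu_i}(x+a_i)$,
\[
\nu\big(E\cap\{\Psi(x+a_i)>1/2\}\big)\le\frac{o(1)}{\bar Q_{gj}}\int\Psi\phi_{\mu_i}=o(1).
\]
We remove these sets from $E$. Then for every $i\in g$ and every function $f\ge0$,
\begin{equation}\label{eq:shadow}
\int\psi_j(1-\psi_j)f\,q_i\gtrsim\Gamma\,e^{\dotp{\theta_j,a_i}}\int_Ef(x+a_i)\,d\nu(x).
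\end{equation}
Taking $f=1$ gives $\dotp{\theta_j,a_i}\le C$ for all $i\in g$. As $\sum_{i\in g}\alpha_ia_i=0$, it follows that $\dotp{\theta_j,a_i}=O(1)$.

Fix $i\in g$ and let $\ell(x)=\dotp{a_i,x-\theta_j}/|a_i|$. By Lemma~\ref{lem:lc} and \eqref{eq:gradtilde}, $\ell(y_j)=O(1)$. So \eqref{eq:local} gives $\int\psi_jU(1+\ell^2)=O(\beta^2)$. The function $q_-/\bar p$ is constant in the direction $a_i$, so $\int(\ell^2-1)\,p_jq_-/\bar p=0$. Also $|p_jq_-/\bar p-\psi_jq_-|\le\psi_j|p-\bar p|$. Therefore
\[
\int\psi_j\ell^2q_-=\int\psi_jq_-+O(\beta^2)=O(\Gamma).
\]
This shows that the right side of \eqref{eq:far2} is $O(\Gamma)$, and that $\bbE_\nu\ell^2=O(1)$. But $\ell(x+a_i)=\ell(x)+|a_i|$. So by \eqref{eq:shadow} with $f=\ell^2$, the left side of \eqref{eq:far2} is at least $c\,\Gamma R^2$, a contradiction.
\end{proof}

To prove Lemma~\ref{lem:far}, suppose that $\|p_j\|\asymp\beta$ for some $j\in F$. By \eqref{eq:mass} and Lemma~\ref{lem:deficit}, there is $i\in\cU$ with $Q_{ij}\asymp\beta^2$. Let $\tilde Q$ and $\tilde x$ be the mass and the barycenter of $\tilde\psi_jq_i$, and write $y=y_j$. Since $\psi_j\le\tilde\psi_j\le\Psi$,
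\begin{equation}\label{eq:same}
\tilde Q\asymp Q_{ij}\asymp S_j\asymp\beta^2,\qquad|\tilde x-x_{ij}|=O(1).
\end{equation}
The last bound holds because $\nu_{ij}$ is at most a constant times $\tilde\psi_jq_i/\tilde Q$. We show that $\tilde x$ must be close to $y$, and then that this is geometrically impossible.

\medskip\noindent\emph{Step 1: $\bbE_{\nu_{ij}}(1-\psi_j)\gtrsim1$.}
Suppose instead that $\lambda_l:=\bbE_{\nu_{ij}}\psi_l\to0$ for all $l\ne j$. By Lemma~\ref{lem:lc},
\[
x_{ij}-\mu_i=\sum_{l\ne j}\lambda_l(\theta_j-\theta_l).
\]
Terms with $l\in N$, or with $|\theta_j-\theta_l|=O(R)$, are $o(R+|\theta_j|)$. Any other $l$ is far, and \eqref{eq:bary} gives $|x_{ij}-x_{il}|\sim|\theta_j-\theta_l|$. Every point is at distance at least $|x_{ij}-x_{il}|/2$ from one of $x_{ij}$ and $x_{il}$. So Chebyshev's inequality gives
\[
\lambda_lQ_{ij}=\int\psi_j\psi_lq_i\lesssim\frac{Q_{ij}+Q_{il}}{|\theta_j-\theta_l|^2}.
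\]
Here $Q_{il}=O(\beta^2)$ by Lemma~\ref{lem:deficit}, so these terms are $o(1)$. Thus $|x_{ij}-\mu_i|=o(R+|\theta_j|)$. Together with \eqref{eq:bary}, this gives $|\theta_j|=O(R)$ and $x_{ij}=\mu_i+o(R)$.

By concentration, $\tilde\psi_j\ge\psi_j\ge1/2$ at some point within $o(R)$ of $\mu_i$. Since $\log\tilde\psi_j$ is now $O(R)$-Lipschitz, $\tilde\psi_j\ge e^{-o(R^2)}$ on $\bbB(\mu_i,1)$. Then $\tilde Q$ is not negligible, contradicting \eqref{eq:same}.

\medskip\noindent\emph{Step 2: $|\tilde x-y|=o(R)$.}
Put $r=|x_{ij}-y|$ and sum \eqref{eq:far2} over the coordinates of $x-y$. By Step 1 and concentration, the left side is at least $c\beta^2(r-C)_+^2$. By \eqref{eq:local}, the right side is at most $\sum_{|g|\ge2}\bar Q_{gj}(|\bar x_{gj}-y|^2+d)+O(\beta^2)$. By Lemma~\ref{lem:deficit} and \eqref{eq:bary}, this is $O(\beta^2)+o(\beta^2)(r+R)^2$. Hence $r=o(R)$.

\medskip\noindent\emph{Step 3: $q_i$ is much larger than $p_N$ at $y$.}
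Let $\kappa_g$ and $\kappa_g'$ be the averages of $p_{N_g}/(p_j+p_N)$ with respect to $\tilde\psi_jp_j$ and $\tilde\psi_jq_i$. Their sums $\kappa$ and $\kappa'$ lie in $(0,1)$. By Lemma~\ref{lem:lc} and \eqref{eq:gradtilde},
\[
y=\theta_j+\sum_g\kappa_g(\theta_j-M_g)+O(1),\qquad\tilde x=\mu_i+\sum_g\kappa'_g(\theta_j-M_g)+O(1).
\]
Put $s=\kappa'/(1+\kappa)$ and $\sigma=1-s\in(0,1)$. We allow $\sigma\to0$. In $\tilde x-sy$ the vector $\theta_j$ cancels, and Step 2 gives
\[
\sigma y=\mu_i+\sum_g(s\kappa_g-\kappa_g')M_g+o(R).
\]
The coefficients on the right sum to $\sigma$. Hence $|y|+|\theta_j|=O(R/\sigma)$, and Lemma~\ref{lem:merged} gives
\begin{equation}\label{eq:coords}
\sigma\dotp{y,a_i}=|a_i|^2+o(R^2),\qquad\sigma t_g(y)=\mathbf 1\{i\in g\}+s\kappa_g-\kappa'_g+o(1).
\end{equation}
Let $\gamma_g=\lim\sigma(t_g(y)-1/2)/W_g$. By \eqref{eq:lower} and Lemma~\ref{lem:merged}(ii),
\begin{equation}\label{eq:score}
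\log\frac{p_{N_g}}{\phi_0}(x)=\frac{R^2}{\sigma}\big(\gamma_g+o(1)\big)-\frac{R^2}2\qquad\text{whenever }|x-y|=o(R).
\end{equation}
Call $g$ \emph{leading} if $\gamma_g$ is maximal. Both $\tilde\psi_jp_j$ and $\tilde\psi_jq_i$ concentrate within $o(R)$ of $y$. So by \eqref{eq:score}, $\kappa_g,\kappa'_g\to0$ unless $g$ is leading.

We claim that the block $g_0$ containing $i$ is leading. If not, \eqref{eq:coords} gives $\sigma t_{g_0}(y)\to1$, so $\gamma_{g_0}>0$. Then every leading $g$ has $\gamma_g>0$, and hence $\lim\sigma t_g(y)>0$. All remaining blocks have $\sigma t_g(y)\to0$. Summing over the blocks gives $\lim\sigma>1$, which is false.

Since $\log(\phi_{\mu_i}/\phi_{M_{g_0}})(y)=\dotp{y,a_i}-|a_i|^2/2$, the claim together with \eqref{eq:coords} and \eqref{eq:score} yields
\begin{equation}\label{eq:big}
\log\frac{q_i}{p_N}(y)=|a_i|^2\Big(\frac1\sigma-\frac12\Big)+o\Big(\frac{R^2}\sigma\Big)\ge\frac{cR^2}{\sigma}.
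\end{equation}

\medskip\noindent\emph{Step 4: the contradiction.}
The ratio $\tilde Q/S_j$ is the average of $q_i/p_j$ with respect to $\tilde\psi_jp_j$, and $\log(q_i/p_j)$ is affine. By Jensen's inequality and \eqref{eq:same}, $q_i(y)\lesssim p_j(y)$. So \eqref{eq:big} gives $\log(p_j/p_N)(y)\gtrsim R^2/\sigma$. The function $\log(p_j/p_N)$ is $O(R/\sigma)$-Lipschitz. By Step 2, there is therefore $c_1>0$ such that $\tilde\psi_j\ge1/2$ on $\bbB(\tilde x,2c_1R)$. With concentration, this gives
\begin{equation}\label{eq:balls}
\frac12\int_{\bbB(\tilde x,2c_1R)}q_i\ \le\ \tilde Q\ \le\ 2\int_{\bbB(\tilde x,C)}q_i .
\end{equation}
As $\tilde Q\to0$, the first inequality forces $|\tilde x-\mu_i|\ge c_1R$. Now move $\bbB(\tilde x,C)$ a distance $c_1R$ toward $\mu_i$. It stays inside $\bbB(\tilde x,2c_1R)$, and its $q_i$-mass grows by a factor tending to infinity. This contradicts \eqref{eq:balls}. \qed

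\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}

First, for every block $g$ and every fixed $b\ge0$,
\begin{equation}\label{eq:farsmall}
\int e^{b|x-M_g|}\,\Psi\,\bar\psi_g\,q=o(\beta).
\end{equation}
Indeed, $\bar\psi_gq\le\bar p_g+q_+$. The term $\bar p_g$ contributes $o(\beta)$ by \eqref{eq:env} and \eqref{eq:weak}. By H\"older's inequality and Lemma~\ref{lem:deficit}, the term $q_+$ contributes at most $e^{O(R)}(\int\Psi q_+)^{3/4}\le e^{O(R)}\beta^{3/2}$. This is $o(\beta)$ because $\beta$ is negligible.

Both $p$ and $\bar p$ are stationary. So if $\ell$ is $1$ or a coordinate of $x-M_g$, then
\[
\int(p_{N_g}-\bar p_g)\,\ell=\int\Big(\frac{p_{N_g}}p-\bar\psi_g\Big)\ell\,q .
\]
The left sides are the quantities that make up $\beta_1$. We have $p_{N_g}/p=(1-\Psi)p_{N_g}/p_N$. By \eqref{eq:taylor} and \eqref{eq:lower},
\[
\Big|\frac{p_{N_g}}p-\bar\psi_g\Big|\le\Psi\bar\psi_g+\frac{\sum_{h\ne g}|p_{N_g}\bar p_h-\bar p_gp_{N_h}|}{p_N\,\bar p}\le\Psi\bar\psi_g+C\beta e^{C(|x|+R)}\,\bar\psi_g(1-\bar\psi_g).
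\]
Integrate against $|\ell|q$. The first term gives $o(\beta)$ by \eqref{eq:farsmall}. The second gives $\beta$ times a negligible quantity, by Cauchy--Schwarz and Lemma~\ref{lem:merged}(iii). \qed

\subsection{Proof of Lemma~\ref{lem:near}}\label{app:near}

Suppose that $\beta_2\asymp\beta$. By Lemma~\ref{lem:coarse}(iii), blocks of size at least two contribute $O(\beta_1^2)$ to $\beta_2$. So some singleton block $g$, with center $M=M_g$, has $\sum_{l\in N_g}w_l|\theta_l-M|^2\asymp\beta$.

Relabel so that component $1$ has the largest weight in $N_g$. Then $|\theta_1-M|^2=O(\beta)$. Expanding the square and using Lemma~\ref{lem:mean}, we get $\sum_{l\in N_g}w_l|\theta_l-\theta_1|^2\asymp\beta$. So there is a component of $N_g$, which we label $2$, such that
\[
\theta_2=\theta_1+\rho v,\qquad|v|=1,\qquad0<\rho\le2B,\qquad w_2\le w_1,\qquad w_2\rho^2\asymp\beta .
\]

\noindent\emph{Step 1: expansion of $D$.}
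Define
\[
J(\theta)=\int\phi_\theta\Big(\frac{p_{N_g}}{\bar p_g}-1\Big)=\sum_{l\in N_g}\frac{w_l}{W_g}e^{\dotp{\theta-M,\theta_l-M}}-1 .
\]
On a fixed ball around $M$, the derivatives of $J$ of orders two to four are $O(\beta)$. We claim that on such a ball
\begin{equation}\label{eq:expand}
D=\bar D-J+o(\beta)\quad\text{in the $C^4$ norm.}
\end{equation}
Since $g$ is a singleton, $\int\bar\psi_gq_+$ is negligible. So $\bar\psi_gq\le\bar p_g+\bar\psi_gq_+$ and Cauchy--Schwarz give, for every fixed $b$,
\begin{equation}\label{eq:tight}
\int e^{b|x-M|}\,\bar\psi_g\,(q+\bar p)=O(1).
\end{equation}
A direct computation shows that
\[
D-\bar D+J=-\int\frac{\phi_\theta}{\bar p}\,(\Psi q+\eta),\qquad\eta=\frac qp(p_N-\bar p)-\frac{\bar p}{\bar p_g}(p_{N_g}-\bar p_g).
\]
The $\theta$-derivatives of $\phi_\theta/\bar p$ up to order four are $O(e^{C|x-M|}\bar\psi_g)$. So the term $\Psi q$ contributes $o(\beta)$, by \eqref{eq:farsmall}.

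For $x$ in a fixed ball around $M$, the ratios $q/p$ and $\bar p/\bar p_g$ tend to $1$ uniformly. Hence $\eta=o(\beta)$ there, by \eqref{eq:taylor}. Everywhere, \eqref{eq:taylor} and \eqref{eq:lower} give $|\eta|\lesssim\beta e^{C|x-M|}(q+\bar p)$. By \eqref{eq:tight}, the exterior of a large ball thus contributes an arbitrarily small multiple of $\beta$. This proves \eqref{eq:expand}.

We will apply \eqref{eq:second} twice, with $\ell_j=0$ for $j>2$. Each time, $\xi=p_1\ell_1+p_2\ell_2$ will satisfy $|\xi|\lesssim e^{C|x-M|}\phi_M$. The right side of \eqref{eq:second} is then $\int(\xi/p)^2q=O(1)$, by \eqref{eq:lower} and \eqref{eq:tight}. So
\begin{equation}\label{eq:pair}
w_1\nabla^2D(\theta_1)[\nabla\ell_1,\nabla\ell_1]+w_2\nabla^2D(\theta_2)[\nabla\ell_2,\nabla\ell_2]\le C .
\end{equation}

\medskip\noindent\emph{Step 2: moving the pair apart.}
Let $i$ belong to a block $h$ of size at least two, and let $u=a_i/|a_i|$. Take $\ell_2=\dotp{u,x-\theta_2}/(\rho w_2)$ and $\ell_1=-\dotp{u,x-\theta_1}/(\rho w_1)$. Then $\xi$ is a difference quotient of $\theta\mapsto\partial_u\phi_\theta$, so \eqref{eq:pair} applies and gives
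\[
\partial_u^2D(\theta_2)+\frac{w_2}{w_1}\,\partial_u^2D(\theta_1)\le C\beta .
\]
Since $\partial_u^2\bar D\ge0$, it follows from \eqref{eq:expand} that $\partial_u^2\bar D(\theta_2)=O(\beta)$. By \eqref{eq:Dbar}, $\partial_u^2\bar D(\theta)\ge\alpha_i|a_i|^2P_h(\theta)e^{\dotp{\theta,a_i}}$. Summing over $i\in h$, we obtain
\begin{equation}\label{eq:Ph}
P_h(\theta_2)\big(1+H_h(\theta_2)\big)=O(\beta/R^2)\qquad\text{for every block $h$ with }|h|\ge2 .
\end{equation}

Derivatives of $\bar\psi_h$ of order $n$ are $O(R^n\bar\psi_h)$, so those of $P_h$ are $O(R^nP_h)$. The same holds for $1+H_h$. By \eqref{eq:Ph}, the $C^5$ norm of $\bar D$ on a fixed ball around $M$ is thus at most $\beta e^{O(R)}$. As $\theta_1-M$ is negligible, \eqref{eq:Ph} also holds at $M+\rho v$, and \eqref{eq:expand} becomes
\begin{equation}\label{eq:line}
f(t):=D(\theta_1+tv)=\bar D(M+tv)-J(\theta_1+tv)+o(\beta)\quad\text{in }C^4[0,\rho].
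\end{equation}

\medskip\noindent\emph{Step 3: convexity along the pair.}
By stationarity, $f$ and $f'$ vanish at $0$ and at $\rho$. Put
\[
G(t)=\frac{f(t)}{t^2}=\int_0^1(1-s)f''(st)\,ds,\qquad\text{so that}\qquad G(\rho)=G'(\rho)=0 .
\]
Applying the same integral operator to \eqref{eq:line} gives $G=\bar G-G_J+o(\beta)$ in $C^2[0,\rho]$. Here $G_J$ comes from $J$ and, with $z_i=\dotp{v,a_i}=O(R)$,
\[
\bar G(t)=\frac{\bar D(M+tv)}{t^2}=\sum_{|h|\ge2}\ \sum_{i\in h}\alpha_iz_i^2\int_0^1(1-s)\,P_h(M+tv)\,e^{stz_i}\,ds .
\]
We have $G_J''=O(\beta)$. We also have $G_J\gtrsim\beta$, because
\[
\partial_v^2J\gtrsim w_2\big(\dotp{v,\theta_1-M}^2+\dotp{v,\theta_2-M}^2\big)\ge w_2\rho^2/2 .
\]
So $G(\rho)=0$ forces $\bar G(\rho)\gtrsim\beta$. If $\cU$ is empty, this is already a contradiction.

Otherwise, \eqref{eq:Ph} gives $\rho^2\bar G(\rho)=O(\beta/R^2)$, so $\rho=O(1/R)$. For $t\in[0,\rho]$ we therefore have $P_h(M+tv)e^{stz_i}\asymp P_h(M)=O(\beta/R^2)$. Since $\bar G(\rho)\gtrsim\beta$, there are $h$ and $i\in h$ with
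\begin{equation}\label{eq:dominant}
P_h(M)\asymp\beta/R^2,\qquad|z_i|\asymp R .
\end{equation}

Let $\lambda_h(t)=\log P_h(M+tv)$. The function $\log P_h(\theta)+|\theta|^2/2$ is a log-Laplace transform and hence convex, so $\lambda_h''\ge-1$. Therefore
\[
\frac{d^2}{dt^2}\,e^{\lambda_h(t)+stz_i}\ge e^{\lambda_h(t)+stz_i}\big((\lambda_h'(t)+sz_i)^2-1\big).
\]
Moreover, $\int_0^1(1-s)(b+sz)^2ds\ge z^2/36$ for every real $b$. With \eqref{eq:dominant}, this gives $\bar G''\ge c\beta R^2-C\beta$. Hence $G''\gtrsim\beta R^2$ on $[0,\rho]$. As $G$ is convex with a double zero at $\rho$, we conclude that
\begin{equation}\label{eq:curv}
f''(0)=2G(0)\ge0,\qquad f''(\rho)=\rho^2G''(\rho)\gtrsim\rho^2\beta R^2 .
\end{equation}

\medskip\noindent\emph{Step 4: making the pair lopsided.}
Take
\[
\ell_1=\frac1{w_1}\Big(\frac{\dotp{v,x-\theta_1}}{\rho^2}+\frac2{\rho^3}\Big),\qquad\ell_2=\frac1{w_2}\Big(\frac{\dotp{v,x-\theta_2}}{\rho^2}-\frac2{\rho^3}\Big).
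\]
Fix $x$ and put $\chi(t)=\phi_{\theta_1+tv}(x)$. By the error formula for the trapezoid rule, there is $t_x\in[0,\rho]$ such that
\[
\xi(x)=\frac{\chi'(0)+\chi'(\rho)}{\rho^2}-\frac{2(\chi(\rho)-\chi(0))}{\rho^3}=\frac{\chi'''(t_x)}6 .
\]
So \eqref{eq:pair} applies. Combined with \eqref{eq:curv}, it gives
\[
C\ \ge\ \frac{f''(0)}{w_1\rho^4}+\frac{f''(\rho)}{w_2\rho^4}\ \gtrsim\ \frac{\beta R^2}{w_2\rho^2}\ \asymp\ R^2,
\]
which contradicts $R\to\infty$. \qed

\subsection{Completion of the proof}\label{app:finish}

We claim that for large $R$, every second-order stationary point either has $p=q$, or is a merged mixture with fewer than $k$ blocks and exactly one component per block. Otherwise there is a sequence of counterexamples with $R\to\infty$. By Lemmas~\ref{lem:far}--\ref{lem:near}, some member of it has $\beta=0$. For that member, $F$ is empty, every mean equals some $M_g$, and $p=\bar p$. If $\cU$ is empty, then $p=q$. If not, pick $i\in\cU$, and suppose that two components, say $1$ and $2$, share a center $M_g$. Take $\ell_1=\dotp{a_i,x}/w_1$ and $\ell_2=-\dotp{a_i,x}/w_2$ in \eqref{eq:second}. The right side is zero, while the left side is positive by Lemma~\ref{lem:merged}(iv). So each block has exactly one component, and the member is not a counterexample. This proves the claim. We choose $R_0$ so that it holds for all numbers of components up to $K$.

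When $K\ge k$ the second alternative is impossible, which proves the first sentence of (a). Now consider a local maximizer with some zero weights and $p\ne q$. Its components of positive weight form a second-order stationary point of a smaller model. So $p$ is a merged mixture with $\cU\neq\emptyset$, and by \eqref{eq:Dbar} we have $D>0$ outside a proper subspace. We can move a component of zero weight slightly, without changing $L$, to a point where $D>0$. Giving it a small weight then increases $L$, a contradiction. This completes (a).

When $K<k$ the first alternative is impossible, since Gaussians with distinct means are linearly independent. It remains to show that each merged mixture is a strict local maximizer. It is stationary by Lemma~\ref{lem:merged}. Write $\ell_g=b_g+\dotp{v_g,x-M_g}$ and $\omega=\sum_g(b_g^2+|v_g|^2)$, and use formula \eqref{eq:hess} below. Its second term is at most $-\pi_0\omega$. Its first term is at most $\sum_{g\ne h}\int\bar\psi_g\bar\psi_h(\ell_g-\ell_h)^2q$. By Cauchy--Schwarz and Lemma~\ref{lem:merged}(iii), this is $\omega$ times a negligible quantity, uniformly in $d$. So the Hessian is negative definite for large $R$. \qed

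\section{Proof of Theorem~\ref{thm:EM}}\label{app:EM}

We use the stable manifold strategy of \cite{Lee,Jin}, adapted to allow vanishing weights. Write $w_j=s_j^2$ with $s$ on the unit sphere. The EM map \eqref{eq:EM} becomes
\[
T:\quad s_j\mapsto s_j\sqrt{1+D(\theta_j)},\qquad\theta_j\mapsto\theta_j+\frac{\nabla D(\theta_j)}{1+D(\theta_j)} .
\]
It is smooth even where some $s_j$ vanish, because all derivatives of the integrands are locally bounded by $Ce^{C|x|}q$. Its image lies in $\cM=\{\sum_js_j^2\theta_j=0\}$, a submanifold of codimension $d$.

\emph{Preimages of null sets are null.} At positive weights, tangent vectors correspond to tuples $(\ell_j)$ of affine functions modulo a common constant, as in the proof of Lemma~\ref{lem:opt}. Put $\bar\ell=\sum_j\psi_j\ell_j$. The moments $\int\psi_j\,(1,x)\,q$ are coordinates for the output of $T$, and their derivatives are
\begin{equation}\label{eq:dT}
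\int\psi_j(\ell_j-\bar\ell)\,(1,x)\,q .
\end{equation}
If all of these vanish, then $\int\sum_j\psi_j(\ell_j-\bar\ell)^2q=0$, so all the $\ell_j$ are equal. Thus the kernel of the derivative has dimension $d$, and $T$ is a submersion into $\cM$. A common non-constant $\ell$ changes the mean of $p$, so the kernel is transverse to $\cM$. Hence the restriction of $T$ to $\cM$ is a local diffeomorphism at positive weights. EM keeps the weights positive. It follows that the initializations whose orbit ever meets a given null subset of $\cM$ form a null set.

The same holds when the initial weights are fixed and $K\le d+1$. Almost all initial means are then affinely independent. At such means, every tuple differs by a common affine function from a tuple with $\ell_j(\theta_j)=0$ for all $j$, and that tuple moves only the means. So $T$ is still a submersion as a function of the means alone.

\emph{Wrong fixed points are unstable.} Consider a fixed point of $T$ with $p\ne q$. Its components of positive weight form a stationary point. We show that the derivative of $T$ has an eigenvalue larger than $1$.

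Suppose first that this stationary point is a strict saddle. Let $A$ be the derivative of EM for these components, acting on tuples with $\sum_j\int p_j\ell_j=0$. Use the inner product $(\ell,\ell')=\sum_j\int p_j\ell_j\ell'_j$. By \eqref{eq:dT}, $(A\ell,\ell')=\int\sum_j\psi_j(\ell_j-\bar\ell)\ell'_j\,q$, so $A$ is self-adjoint. By \eqref{eq:hess}, the Hessian of $L$ is $(A\ell,\ell)-(\ell,\ell)$. So $A$ has an eigenvalue larger than $1$. This is also an eigenvalue for $T$, because zero weights remain zero and the components that carry them do not affect the others.

Otherwise, Theorem~\ref{thm:main} shows that $p$ is a merged mixture with fewer than $k\le K$ components of positive weight. So $s_j=0$ for some $j$, and $\nabla\bar D(\theta_j)=0$ because the point is fixed. Varying $\theta_j$ changes only the $j$th mean of the output, with derivative $I+\nabla^2\bar D(\theta_j)/(1+\bar D(\theta_j))$. By Lemma~\ref{lem:merged}(iv), this matrix has an eigenvalue larger than $1$.

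In both cases the eigenvector lies in the range of the derivative of $T$, so it is tangent to $\cM$.

\emph{Conclusion.} In a chart of $\cM$ at such a fixed point, split the tangent space as $E_0\oplus E_1$. Here $E_1\ne0$ corresponds to the eigenvalues of modulus larger than $1$, and $E_0$ to the others. With adapted norms and in a small neighborhood, the following holds. If the difference of two points has an $E_1$-part at least as large as its $E_0$-part, then so does the difference of their images, and the $E_1$-part grows by a fixed factor larger than $1$. So the points whose whole orbit stays in the neighborhood lie on a Lipschitz graph over $E_0$, which is null in $\cM$. Countably many such neighborhoods cover the wrong fixed points, and an orbit that converges to one of them eventually lies on one of the graphs. The first part of the proof finishes the argument. \qed

\section{Proofs of Theorem~\ref{thm:stable} and Corollary~\ref{cor:random}}\label{app:stable}

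Pass to a subsequence along which the parameters converge, with the weights in the closed simplex, and call the limiting mixture $p$. It suffices to show that $p=q$.

Lemma~\ref{lem:opt} holds with $Q_n$ in place of $q$ and with $D_n(\theta)=\int\phi_\theta/p^{(n)}\,dQ_n-1$. The integrands involved converge locally uniformly and are bounded by $Ce^{C|x|}$. So the optimality conditions pass to the limit, and $D_n\to D$ locally in $C^2$. In particular, the components of $p$ with positive weight form a second-order stationary point for $q$.

If $p\ne q$, Theorem~\ref{thm:main} shows that $p$ is a merged mixture with $\cU\ne\emptyset$, and that some $w_j$ tends to zero. For $i\in\cU$, apply \eqref{eq:second} to this component alone and divide by $w_j$:
\[
\nabla^2D_n(\theta_j)[a_i,a_i]\le w_j\int\Big(\frac{\phi_{\theta_j}}{p^{(n)}}\Big)^2\dotp{a_i,x}^2\,dQ_n\longrightarrow0 .
\]
This contradicts Lemma~\ref{lem:merged}(iv). Hence $p=q$.

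Now let $K=k$. By \eqref{eq:hess}, the Hessian of $L$ at the true parameters is $-\int(\sum_j\psi_j\ell_j)^2q$. It is negative definite, because $\sum_i\ell_i\phi_{\mu_i}=0$ forces every $\ell_i$ to vanish. The objectives converge in $C^2$ near the true parameters. So for large $n$ they are strictly concave on a fixed ball around those parameters, and have at most one stationary point there. This proves Theorem~\ref{thm:stable}.

For Corollary~\ref{cor:random}, the pairwise distances between the true means tend to $R\sqrt{2k}$ in probability. So it suffices to exclude a deterministic sequence of mixtures with such distances, each with a non-global local maximizer in the stated ball. By Lemma~\ref{lem:stein} we may restrict to the affine span of the true means. After an isometry, these mixtures converge to an $R$-isotropic mixture on $\bbR^{k-1}$. Enlarge $\Lambda$ so that the ball contains the true means. Each mixture is then a second-order stationary point of its own log-likelihood in this ball, and the other local maximizer contradicts the uniqueness in Theorem~\ref{thm:stable}. \qed

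\section{Proofs of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:opt}}

For affine $\ell_1,\dots,\ell_K$, the normalization of $\sum_jp_je^{t\ell_j}$ is a smooth curve in the model, and every tangent vector arises in this way. Along this curve,
\[
L(t)=\int q\log\sum_jp_je^{t\ell_j}-\log\sum_j\int p_je^{t\ell_j},\qquad L'(0)=\sum_j\int\psi_j\ell_j(q-p).
\]
This gives \eqref{eq:first}. Differentiating again,
\[
L''(0)=\sum_j\int\psi_j\ell_j^2(q-p)-\int\Big(\sum_j\psi_j\ell_j\Big)^2q+\Big(\sum_j\int p_j\ell_j\Big)^2,
\]
which gives the inequality in \eqref{eq:second}. The identity in \eqref{eq:second} follows from \eqref{eq:first} and $\nabla^2_\theta\phi_\theta=((x-\theta)(x-\theta)^\top-I)\phi_\theta$. Taking only one nonzero $\ell_j$ gives \eqref{eq:single}.

Adding a common constant to the $\ell_j$ does not change the curve, so we may normalize $\sum_j\int p_j\ell_j=0$. With $\bar\ell=\sum_j\psi_j\ell_j$, the Hessian at a stationary point is then
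\begin{equation}\label{eq:hess}
L''(0)=\int\sum_j\psi_j(\ell_j-\bar\ell)^2q-\sum_j\int p_j\ell_j^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:merged}}

By \eqref{eq:iso}, the Gram matrix of the vectors $\sqrt{\pi_i}\mu_i$ is $R^2$ times a projection of rank $k-1$. It annihilates $(\sqrt{\pi_i})_i$. Hence $\dotp{\mu_i,\mu_{i'}}=R^2(\mathbf 1\{i=i'\}/\pi_i-1)$. Averaging over blocks gives
\begin{equation}\label{eq:gram}
\dotp{\mu_i,M_h}=\dotp{M_g,M_h}=R^2\Big(\frac{\mathbf 1\{g=h\}}{W_g}-1\Big),\qquad|a_i|^2=R^2\Big(\frac1{\pi_i}-\frac1{W_g}\Big)\qquad(i\in g).
\end{equation}
Parts (i) and (ii) follow. For $i\in g$ and $h\ne g$, the variable $\log(\bar p_h/\bar p_g)(X)$ with $X\sim\phi_{\mu_i}$ is Gaussian with mean $-|M_g-M_h|^2/2+O(1)$ and variance $|M_g-M_h|^2$. This gives (iii).

By (i), $\bar\psi_g$ is constant in the directions $a_i$, and
\[
\frac q{\bar p}=\sum_g\bar\psi_g\sum_{i\in g}\alpha_ie^{\dotp{x,a_i}-|a_i|^2/2}.
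\]
Under $\phi_\theta$, the variables $\bar\psi_g(X)$ and $\dotp{X,a_i}$ are independent, which gives \eqref{eq:Dbar}. We have $H_g\ge0$ by Jensen's inequality. Both $H_g$ and $\nabla H_g$ vanish at every $M_h$, so $\bar p$ is stationary. Finally, for $i\in g$ we have $\nabla^2\bar D(\theta)[a_i,a_i]\ge\alpha_i|a_i|^4P_g(\theta)e^{\dotp{\theta,a_i}}$, which is positive when $i\in\cU$.

\subsection{Proof of Lemma~\ref{lem:lc}}

The function $-\log\psi$ is convex, so the density of $X$ is $e^{-V}$ with $\nabla^2V\succeq I$. For such a density, the Brascamp--Lieb inequality \cite{BL} gives $\mathrm{Var}f(X)\le\bbE|\nabla f(X)|^2$. Applying it to linear functions and then to $|x-x(\mu)|^2$ gives the two moment bounds. The formula for $x(\mu)$ is Gaussian integration by parts. The Jacobian of $\mu\mapsto x(\mu)$ is $\mathrm{Cov}(X)\preceq I$, which gives the Lipschitz bound.

\subsection{Proof of Lemma~\ref{lem:stein}}

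Since $\nabla\psi_j=\psi_j(\theta_j-m)$, integration by parts gives $\int\psi_j(x-\mu_i)q_i=\int\psi_j(\theta_j-m)q_i$. Sum over $i$ and use $\int\psi_j(x-\theta_j)q=0$ to obtain the identity.

Because $q$ is centered, the affine span of the true means is their linear span. Let $u$ be orthogonal to it. Then $\int\psi_j\dotp{u,m}q=0$ for every $j$. Multiplying by $\dotp{u,\theta_j}$ and summing shows that $\dotp{u,m}\equiv0$. The derivative of $\dotp{u,m}$ in the direction $u$ is $\sum_j\psi_j\dotp{u,\theta_j-m}^2$. Hence $\dotp{u,\theta_j}=0$ for all $j$.

\end{document}
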